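\documentclass[a4paper,11pt]{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rn}{\hat{\mathcal{R}}_n}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}

\title{A short proof of the convergence of parallel gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient boosting becomes expensive when many targets must be predicted at once. Parallel gradient boosting, introduced by Chapelle, Vayatis, Falissard and Sedki, lowers the cost by fitting a base model to one target and reusing it for all the others. Its authors proved that it minimizes the empirical risk when the loss is separable, convex and smooth and the sublevel sets are compact. We give a short, self-contained proof of this theorem, which consists of one convexity inequality and one passage to the limit. It needs no quadratic bound on the loss, no estimate of the progress made at each step, and no series or recurrence. As a result, the loss only has to be differentiable rather than smooth. With a small addition, the argument also removes the compactness assumption.
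\end{abstract}

\section{Introduction}

Gradient boosting builds a predictor by adding simple models one at a time, each chosen according to the gradient of the empirical risk \citep{mason2000,friedman2001}. The first theoretical question about such a procedure is whether it approaches the smallest risk that linear combinations of these models can reach.

When there are $M$ targets, for example $M$ functionals of a conditional distribution, it is customary to fit $M$ models per iteration. Parallel gradient boosting (PGB) fits only one \citep{chapelle2026}. It selects a target, fits a model to the corresponding pseudo-residuals, and updates every target by a line search along that model. Each target therefore moves mostly in directions that were chosen for the others. The main theorem of \citet[Theorem~3]{chapelle2026} states that the risk still tends to its minimum, provided that every target is selected infinitely often.

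This conclusion is qualitative, but its proof goes through quantitative estimates. It bounds the decrease of the risk from below, sums the bounds, and only then extracts a limit point of the iterates. These estimates become unnecessary if the limit point is extracted first.

\paragraph{Contributions.}
We prove the theorem by taking a joint limit point of the current predictions \emph{and the selected base model}. The line search forces the slope of the risk along the limiting model to be zero. The selection rule says that no base model has a smaller slope. By symmetry all slopes vanish, and by convexity the limit point is optimal. Limit-point arguments of this kind are classical in nonlinear programming, and we do not claim the technique. Our contribution is to show that one such argument, with no auxiliary lemma, replaces the whole analysis of PGB. We also show that both the smoothness and the compactness hypotheses can be dropped.

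\paragraph{Organization of this paper.}
Section~\ref{sec:background} fixes the notation and reviews earlier proofs. Section~\ref{sec:pgb} recalls the algorithm and states the results. Section~\ref{sec:discussion} compares the arguments and describes the limits of ours. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

We first set up the minimization problem, and then describe the existing ways of analyzing it.

\subsection{Problem formulation}

Fix a sample $(\bx_1,y_1),\ldots,(\bx_n,y_n)$ in $\mathcal{X}\times\R$ and a loss $L:\R\times\R^M\to[0,\infty)$. The empirical risk of a predictor $g=(g^1,\ldots,g^M):\mathcal{X}\to\R^M$ is
\[
\Rn(g)=\sum_{i=1}^n L(y_i,g(\bx_i)).
\]
Let $(h_{\bw})_{\bw\in\mathcal{W}}$ be a family of real-valued base models on $\mathcal{X}$. The goal is to minimize $\Rn$ over the linear span $\G$ of the functions $h_{\bw}\boldsymbol{\beta}$, where $\bw\in\mathcal{W}$ and $\boldsymbol{\beta}$ is a unit vector of $\R^M$.

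Only values on the sample matter. For $\phi:\mathcal{X}\to\R$, we write $[\phi]=(\phi(\bx_1),\ldots,\phi(\bx_n))$, and we set
\[
H=\{[h_{\bw}]\mid \bw\in\mathcal{W}\},\qquad V=\Span(H)\subset\R^n.
\]
Thus $[g^m]\in V$ for every $g\in\G$ and every $m$.

\subsection{Related works}

Algorithms close to PGB were proposed for decision trees by \citet{joly2019} and \citet{iosipoi2022}. The only convergence proof for PGB that we know of is the original one. The single-output case has a much longer history.

\paragraph{Proofs by sufficient decrease.}
\citet{chapelle2026} start from the quadratic upper bound satisfied by a $K$-smooth loss. They deduce that a step with shrinkage $\alpha$ lowers the risk by at least $\alpha\kappa_t^2/(2K)$, where $-\kappa_t$ is the slope along the selected model. A telescoping sum gives $\kappa_t\to0$, and a limit point is then shown to be optimal (their Theorem~2). They extend this to sequences with interleaved steps (their Corollary~1) and apply it to each target. Related estimates underlie the analyses of boosting by \citet{zhang2005} and \citet{biau2021}, and that of greedy descent with exact line search by \citet[Section~5]{temlyakov2012}, all of which cover infinite-dimensional spaces. The shortest argument of this type that we know is the analysis of matching pursuit by \citet{locatello2018}. It combines the quadratic bound with the radius of a sublevel set in the atomic norm, and obtains a recurrence for the excess risk.

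\paragraph{Proofs by limit points.}
The study of steepest descent through its limit points goes back at least to \citet{curry1944}, whose theorem was extended to normed spaces by \citet{byrd1975}. \citet{zangwill1969} developed the approach into a theory of closed algorithmic maps. In that theory, steps that merely do not increase the objective may be interleaved with infinitely many ``spacer steps'' of a convergent method \citep[see][]{luenberger2008}. \citet{wu2008} use limit points to analyze greedy coordinate descent. Our proof takes its idea from this tradition, although it invokes none of these results.

\paragraph{Minimizers at infinity.}
For the exponential and logistic losses, the risk may have no minimizer. Convergence of boosting in this situation was obtained through duality by \citet{collins2002} and \citet{telgarsky2012}. \citet{dudik2022} treat it by compactifying $\R^n$, and prove the convergence of descent methods for smooth convex functions that extend continuously to infinity. Our Theorem~\ref{th:noncompact} uses an elementary, coordinatewise form of that idea.

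\section{Parallel gradient boosting}\label{sec:pgb}

This section states the convergence theorem, followed by its extension to unbounded sublevel sets.

\subsection{General procedure}

PGB takes a shrinkage parameter $\alpha\in(0,1]$, a sequence of targets $m_1,m_2,\ldots$ in $\{1,\ldots,M\}$, and an initial predictor $g_0\in\G$ (the original analysis takes $g_0=0$). Let $\mathbf{e}_1,\ldots,\mathbf{e}_M$ be the canonical basis of $\R^M$, and let $\nabla_2L$ be the gradient of $L$ in its second argument. Iteration $t\geq1$ consists of a selection, a line search and an update:
\begin{align}
\bw_t&\in\argmin_{\bw\in\mathcal{W}}\sum_{i=1}^n h_{\bw}(\bx_i)\,\langle\nabla_2L(y_i,g_{t-1}(\bx_i)),\mathbf{e}_{m_t}\rangle,\label{eq:select}\\
\bgamma_t&\in\argmin_{\bgamma\in\R^M}\Rn(g_{t-1}+h_{\bw_t}\bgamma),\label{eq:search}\\
g_t&=g_{t-1}+\alpha h_{\bw_t}\bgamma_t.\label{eq:update}
\end{align}
As in the original statement, these minimizers are taken to exist, and ties are broken arbitrarily. We use the following hypotheses.

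\begin{assumption}[Separability]\label{as:sep}
We have $L(y,z)=\sum_{m=1}^M\ell_m(y,z_m)$, where each $\ell_m(y,\cdot)$ is nonnegative, convex and continuously differentiable.
\end{assumption}

The risk then splits into $M$ convex functions on $\R^n$:
\begin{equation}\label{eq:split}
\Rn(g)=\sum_{m=1}^M f_m([g^m]),\qquad f_m(u)=\sum_{i=1}^n\ell_m(y_i,u_i).
\end{equation}

\begin{assumption}[Base models]\label{as:base}
The set $H$ is bounded and $H=-H$.
\end{assumption}

\begin{assumption}[Infinite visits]\label{as:visit}
For each $m$, there are infinitely many $t$ with $m_t=m$.
\end{assumption}

\begin{assumption}[Compactness]\label{as:compact}
For each $m$, the set $\Gamma_m=\{u\in V\mid f_m(u)\leq f_m([g_0^m])\}$ is compact.
\end{assumption}

These are the hypotheses of \citet[Theorem~3]{chapelle2026}, with two relaxations. We do not require the $\ell_m$ to be $K$-smooth, and we allow any bound on $H$ in place of $h_{\bw}(\bx_i)^2\leq1/n$. The following statement therefore contains their theorem.

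\begin{theorem}[Convergence of parallel gradient boosting]\label{th:main}
Under Assumptions~\ref{as:sep} to~\ref{as:compact}, every sequence generated by \eqref{eq:select}--\eqref{eq:update} satisfies
\[
\lim_{t\to\infty}\Rn(g_t)=\inf_{g\in\G}\Rn(g).
\]
In particular, the limit equals $\Rn(g_\star)$ for any minimizer $g_\star$ of $\Rn$ on $\G$.
\end{theorem}

\subsection{Unbounded sublevel sets}

Assumption~\ref{as:compact} can fail in natural problems. One example is the estimation of a conditional distribution function at $M$ cutoffs with logistic losses, when the observations below some cutoff can be perfectly separated from those above it. The minimum in \eqref{eq:search} may then fail to exist as well. We therefore allow any step $\bgamma_t=(\gamma_{t,1},\ldots,\gamma_{t,M})$ such that, for each $m$,
\begin{equation}\label{eq:inexact}
q_{t,m}(\gamma_{t,m})\leq\min\Big\{q_{t,m}(0),\ \varepsilon_t+\inf_{\gamma\in\R}q_{t,m}(\gamma)\Big\},
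\end{equation}
where $q_{t,m}(\gamma)=f_m([g_{t-1}^m]+\gamma[h_{\bw_t}])$ and $\varepsilon_t\geq0$ is a tolerance. Such a step always exists if $\varepsilon_t>0$, and the case $\varepsilon_t=0$ is \eqref{eq:search}.

\begin{theorem}[Convergence without compactness]\label{th:noncompact}
Under Assumptions~\ref{as:sep} to~\ref{as:visit}, every sequence generated by \eqref{eq:select}, \eqref{eq:inexact} and \eqref{eq:update} with $\varepsilon_t\to0$ satisfies $\lim_{t\to\infty}\Rn(g_t)=\inf_{g\in\G}\Rn(g)$.
\end{theorem}

The only change in the proof is that the limit point may have infinite coordinates. In such a coordinate, the loss has reached its infimum and its slope has vanished.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{th:main} uses convexity, the Bolzano--Weierstrass theorem, and the vanishing of a derivative at a minimum. The original proof also uses the first two. The third replaces the quadratic upper bound, its optimization over the step size, the sequence $(\kappa_t)$ and the telescoping sums. No separate treatment of interleaved steps is needed, because the subsequence is chosen among the visits to the target under study. An adaptation of the argument of \citet{locatello2018} would avoid subsequences, but would keep the quadratic bound and its optimization, and would add the atomic norm and a recurrence. Finally, unlike the usual proof that the line search map is closed, our argument never takes a limit of step sizes and does not need a nonzero limiting direction.

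The proof of Theorem~\ref{th:main} does not use the fact that $f_m$ is a sum over observations. It therefore also gives Theorem~2 of \citet{chapelle2026}, on ordinary multi-output boosting with line search: regard the whole risk as a single function on $\R^{nM}$, and let $H$ consist of the values of the vector-valued base models. Their restriction to nonnegative steps makes no difference, since by symmetry the selected model has nonpositive slope.

Our argument gives no rate of convergence, and it relies on the sample being finite. It also needs a differentiable loss. Continuity of the derivative is automatic for a differentiable convex function, but differentiability itself cannot be dropped, as is known for boosting in general \citep{grubb2011}. For instance, take $M=1$, the pinball loss $|y-z|/2$, two labels $(y_1,y_2)=(0,1)$, and $H=\{\pm(2,1)/3,\ \pm(-2,1)/3\}$. Then $f_1(\gamma v)\geq f_1(0)+|\gamma|/6$ for all $v\in H$ and $\gamma\in\R$. Started at $0$, the algorithm never moves and its risk stays at $1/2$, although $V=\R^2$ and the minimum is $0$.

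\begin{appendices}

\section{Proofs of theoretical results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Fix $m$, and write $f=f_m$, $u_t=[g_t^m]$ and $h_t=[h_{\bw_t}]$, so that $u_t=u_{t-1}+\alpha\gamma_{t,m}h_t$. By \eqref{eq:search} and \eqref{eq:split}, $\gamma_{t,m}$ minimizes $\gamma\mapsto f(u_{t-1}+\gamma h_t)$. Convexity therefore gives
\begin{equation}\label{eq:key}
f(u_t)\leq(1-\alpha)f(u_{t-1})+\alpha f(u_{t-1}+\gamma h_t)\qquad\text{for all }t\geq1,\ \gamma\in\R.
\end{equation}
Taking $\gamma=0$ shows that $f(u_t)$ is nonincreasing. Hence it has a limit $\lambda_m\geq0$, and $u_t$ stays in $\Gamma_m$.

Among the infinitely many $t$ with $m_t=m$, choose a subsequence along which the bounded pair $(u_{t-1},h_t)$ converges, say to $(u,h)$. Then $u\in V$ and $f(u)=\lambda_m$. Since $\alpha>0$, the limit of \eqref{eq:key} is $f(u)\leq f(u+\gamma h)$ for all $\gamma\in\R$, so
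\[
\langle\nabla f(u),h\rangle=0.
\]
Along the same subsequence, \eqref{eq:select} says that $\langle\nabla f(u_{t-1}),v\rangle\geq\langle\nabla f(u_{t-1}),h_t\rangle$ for all $v\in H$. In the limit,
\[
\langle\nabla f(u),v\rangle\geq\langle\nabla f(u),h\rangle=0\qquad\text{for all }v\in H.
\]
As $H=-H$, the gradient $\nabla f(u)$ is orthogonal to $V$. By convexity, $f\geq f(u)=\lambda_m$ on $V$.

Summing over $m$ gives $\lim_t\Rn(g_t)=\sum_m\lambda_m\leq\Rn(g)$ for every $g\in\G$. Since each $g_t$ belongs to $\G$, this limit is the infimum.
\end{proof}

\subsection{Proof of Theorem~\ref{th:noncompact}}

\begin{proof}
Keep the notation above, and let $\psi_i=\ell_m(y_i,\cdot)$. By \eqref{eq:inexact} and convexity, $f(u_t)$ is still nonincreasing, with limit $\lambda_m$, and \eqref{eq:key} holds with $\alpha\varepsilon_t$ added to its right-hand side. Among the $t$ with $m_t=m$, choose a subsequence along which $h_t\to h$ and each coordinate $u_{t-1,i}$ converges in $[-\infty,+\infty]$. Let $I$ be the set of indices with a finite limit. Let $u\in\R^n$ have these limits as its coordinates on $I$, and $0$ elsewhere.

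Suppose that $u_{t-1,i}\to+\infty$. Since $\psi_i(u_{t-1,i})\leq f(u_0)$, the convex function $\psi_i$ has no positive slope. As $s\to+\infty$, we thus have $\psi_i(s)\to\inf\psi_i$, and also $\psi_i'(s)\to0$ because $\psi_i(s)-\psi_i(s-1)\leq\psi_i'(s)\leq0$. The case $u_{t-1,i}\to-\infty$ is symmetric. It follows that the differentiable convex function
\[
F(z)=\sum_{i\in I}\psi_i(z_i)+\sum_{i\notin I}\inf\psi_i
\]
satisfies $F\leq f$ and, along the subsequence,
\[
f(u_{t-1}+\gamma h_t)\to F(u+\gamma h)\quad\text{for all }\gamma\in\R,\qquad \nabla f(u_{t-1})\to a:=\nabla F(u).
\]

We now pass to the limit as before. We get $F(u)=\lambda_m\leq F(u+\gamma h)$ for all $\gamma$, so $\langle a,h\rangle=0$. Then \eqref{eq:select} and $H=-H$ show that $a$ is orthogonal to $V$. The vector $u$ need not lie in $V$, but $a$ vanishes outside $I$, so $\langle a,u\rangle=\lim\langle a,u_{t-1}\rangle=0$. Hence, for all $v\in V$,
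\[
f(v)\geq F(v)\geq F(u)+\langle a,v-u\rangle=\lambda_m.
\]
Summing over $m$ concludes the proof as for Theorem~\ref{th:main}.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Biau and Cadre(2021)]{biau2021}
Biau, G., \& Cadre, B. (2021). Optimization by gradient boosting. In \emph{Advances in Contemporary Statistics and Econometrics}. Springer. arXiv:1707.05023.

\bibitem[Byrd and Tapia(1975)]{byrd1975}
Byrd, R. H., \& Tapia, R. A. (1975). An extension of Curry's theorem to steepest descent in normed linear spaces. \emph{Mathematical Programming}, 9, 247--254.

\bibitem[Chapelle et~al.(2026)]{chapelle2026}
Chapelle, R., Vayatis, N., Falissard, B., \& Sedki, M. (2026). Parallel gradient boosting for flexible estimation of conditional distributions. arXiv:2607.13550.

\bibitem[Collins et~al.(2002)]{collins2002}
Collins, M., Schapire, R. E., \& Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. \emph{Machine Learning}, 48, 253--285.

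\bibitem[Curry(1944)]{curry1944}
Curry, H. B. (1944). The method of steepest descent for non-linear minimization problems. \emph{Quarterly of Applied Mathematics}, 2, 258--261.

\bibitem[Dud\'ik et~al.(2022)]{dudik2022}
Dud\'ik, M., Schapire, R. E., \& Telgarsky, M. (2022). Astral space: Convex analysis at infinity. arXiv:2205.03260.

\bibitem[Friedman(2001)]{friedman2001}
Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. \emph{The Annals of Statistics}, 29, 1189--1232.

\bibitem[Grubb and Bagnell(2011)]{grubb2011}
Grubb, A., \& Bagnell, J. A. (2011). Generalized boosting algorithms for convex optimization. \emph{International Conference on Machine Learning}. arXiv:1105.2054.

\bibitem[Iosipoi and Vakhrushev(2022)]{iosipoi2022}
Iosipoi, L., \& Vakhrushev, A. (2022). SketchBoost: Fast gradient boosted decision tree for multioutput problems. \emph{Advances in Neural Information Processing Systems}, 35.

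\bibitem[Joly et~al.(2019)]{joly2019}
Joly, A., Wehenkel, L., \& Geurts, P. (2019). Gradient tree boosting with random output projections for multi-label classification and multi-output regression. arXiv:1905.07558.

\bibitem[Locatello et~al.(2018)]{locatello2018}
Locatello, F., Raj, A., Karimireddy, S. P., R\"atsch, G., Sch\"olkopf, B., Stich, S. U., \& Jaggi, M. (2018). On matching pursuit and coordinate descent. \emph{International Conference on Machine Learning}. arXiv:1803.09539.

\bibitem[Luenberger and Ye(2008)]{luenberger2008}
Luenberger, D. G., \& Ye, Y. (2008). \emph{Linear and Nonlinear Programming} (3rd ed.). Springer.

\bibitem[Mason et~al.(2000)]{mason2000}
Mason, L., Baxter, J., Bartlett, P., \& Frean, M. (2000). Boosting algorithms as gradient descent. \emph{Advances in Neural Information Processing Systems}, 12.

\bibitem[Telgarsky(2012)]{telgarsky2012}
Telgarsky, M. (2012). A primal-dual convergence analysis of boosting. \emph{Journal of Machine Learning Research}, 13, 561--606.

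\bibitem[Temlyakov(2012)]{temlyakov2012}
Temlyakov, V. N. (2012). Greedy expansions in convex optimization. arXiv:1206.0393.

\bibitem[Wu and Lange(2008)]{wu2008}
Wu, T. T., \& Lange, K. (2008). Coordinate descent algorithms for lasso penalized regression. \emph{The Annals of Applied Statistics}, 2, 224--244.

\bibitem[Zangwill(1969)]{zangwill1969}
Zangwill, W. I. (1969). \emph{Nonlinear Programming: A Unified Approach}. Prentice-Hall.

\bibitem[Zhang and Yu(2005)]{zhang2005}
Zhang, T., \& Yu, B. (2005). Boosting with early stopping: Convergence and consistency. \emph{The Annals of Statistics}, 33, 1538--1579.

\end{thebibliography}

\end{document}
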